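# Beyond the Mixture Path: A Staircase Law for the Variance of Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Matching (StableVM) draws its noisy input from a Gaussian mixture over $n$ reference samples and averages their conditional velocities. We ask whether the mixture is the best path to build from these references, and show that it can be exponentially wasteful. We introduce **product paths**, which place the input where $k$ references explain it at once. They keep the flow matching minimizer for every data distribution and divide the variance by $k$. They use a tuning density, which affects efficiency but never the minimizer. We then prove a matching lower bound for all unbiased regression objectives with uniformly integrable weights, whatever their path and target. For i.i.d. coordinates in high dimension, the optimal variance is a **staircase**: it takes the values $1,\frac12,\frac13,\dots$ times the single-sample variance, with explicit thresholds in $n$. Every step occurs before StableVM removes any fixed fraction of the variance. With polynomially many references in dimension $d$, variance reduction extends from signal-to-noise ratio $2\log n/d$ to $2\sqrt{\log n/d}$, and no further.

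## 1 Introduction

Conditional flow matching (CFM) regresses a network on the velocity attached to one clean sample (Lipman et al., 2023). At high noise, many clean samples could have produced the same input, so this target is noisy. Yang et al. (2026) address this with StableVM. They draw a bank of references, sample the input from a *composite conditional path*, and average the references' velocities. Their path is the uniform mixture of the single-sample paths.

In high dimension, the reference that generated the input tends to take all the weight. This has been observed for closely related targets (Bertrand et al., 2025; Shlenskii et al., 2026). The usual explanation is that a second plausible reference appears only in a bank of size about $e^{I}$, where $I$ is the mutual information between clean and noisy samples.

That explanation takes the mixture for granted. A composite path may look at the whole bank before choosing the input. It can therefore search for inputs that several references explain, and a bank contains far more pairs than points. This raises our question: **what is the least variance that any unbiased objective can obtain from $n$ references?**

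We answer it in high dimension. For every data distribution, a product path halves the variance with about the square root of the bank size above, or less (Sec. 3.1). An exchange identity, which characterizes unbiasedness, gives a lower bound for all objectives (Sec. 3.2). The two bounds meet in a staircase law (Sec. 3.3).

The effect is visible at practical sizes. For standard Gaussian data with $d=4096$, $n=256$ and $t=0.85$, StableVM removes less than $3\times10^{-12}$ of the variance, while the pair path removes half (Sec. 4).

## 2 Variance Analysis of Composite Paths

**Flow matching as denoising.** Let $X\sim q$ be a nonconstant vector in $\mathbb R^d$ with finite second moment, and let $x_t=\alpha_tX+\sigma_tZ$ with $Z\sim\mathcal N(0,I_d)$. The conditional velocity is
$$\frac{\sigma_t'}{\sigma_t}x_t+c_tX,\qquad c_t=\alpha_t'-\frac{\alpha_t\sigma_t'}{\sigma_t}.$$
Fix $t$ with $\alpha_t,\sigma_t>0$ and $c_t\ne0$. Regressing on the velocity is then equivalent to regressing on $X$. Put
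$$\gamma=\alpha_t^2/\sigma_t^2,\qquad Y=x_t/\sigma_t=\sqrt\gamma X+Z.$$
Let $\varphi_x$ be the density of $\mathcal N(\sqrt\gamma x,I_d)$, and define
$$p=\mathbb E\varphi_X,\qquad r(x,y)=\frac{\varphi_x(y)}{p(y)},\qquad \pi_y(dx)=r(x,y)\,q(dx).$$
The posterior $\pi_y$ has mean $D(y)=D_q(y)$ and total variance $m(y)$. With $m=\mathbb E\,m(Y)$, the CFM variance is $\mathcal V_{\rm CFM}(t)=c_t^2m$. We drop the common factor $c_t^2$.

**Objectives with $n$ references.** An *objective* consists of Borel functions $\kappa(y;B)\ge0$ and $T(y;B)\in\mathbb R^d$ of an input $y$ and a bank $B=(x_1,\dots,x_n)$. Its loss is
$$\mathcal L_q(u)=\mathbb E_{B\sim q^n}\int\kappa(y;B)\,|u(y)-T(y;B)|^2\,dy .$$
Write $W(B)=\int\kappa(y;B)\,dy$. A training step draws $y$ from the composite path $\kappa/W$, evaluates the network once, and multiplies the squared error by $W$. StableVM is the case
$$\kappa=\frac1n\sum_i\varphi_{x_i}(y),\qquad T=\frac{\sum_i\varphi_{x_i}(y)\,x_i}{\sum_i\varphi_{x_i}(y)},\qquad W=1 .$$

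We take $\kappa$ and $T$ symmetric in the references. This loses nothing: by Jensen's inequality, averaging $\kappa$ and $\kappa T$ over orderings or auxiliary randomness does not increase the variance $V$ defined below.

- An objective is **unbiased** if $\mathbb E_{\nu^n}[\kappa T]=\mathbb E_{\nu^n}[\kappa]\,D_\nu(y)$ for every $y$ and every finitely supported law $\nu$. It then has the correct minimizer on every training set.
- It is **calibrated at $q$** if $\mathbb E_{q^n}\kappa(y;B)=p(y)$ for every $y$. It then weights inputs exactly as CFM does.

**Variance.** For a calibrated objective, $Q=\kappa\,dy\,q^n(dB)$ is a probability law. We define
$$V=\mathbb E_Q|T-D(Y)|^2,\qquad G=\mathbb E_Q\big[W\,|T-D(Y)|^2\big].$$
Here $V$ is the loss at the true denoiser. The quantity $G$ is the second moment of the weighted residual $W(T-D)$ that enters a gradient step. When $W=1$, both equal the variance studied by Yang et al.

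We consider sequences of problems $(q,\gamma,n)$ indexed by $d\to\infty$. A sequence of objectives is **admissible** if it is unbiased, calibrated at $q$, and has uniformly integrable weights $W$ under $q^n$. Bounded $\mathbb EW^2$ suffices, as does $\mathbb E|W-1|\to0$. The condition on $W$ prevents an objective from placing its weight on banks that are almost never drawn.

**Replicas.** Draw $Y\sim p$, and then $X_1,X_2,\dots$ independently from $\pi_Y$. The density of the first $j$ replicas with respect to $q^j$ is
$$L_j(x_1,\dots,x_j)=\int p(y)\prod_{i\le j}r(x_i,y)\,dy .$$
We write $\Lambda_j=L_j(X_1,\dots,X_j)$. High dimension enters our lower bounds through the condition
$$\frac{|X_1-D(Y)|^2}{m}\xrightarrow{p}1,\qquad\frac{\langle X_1-D(Y),X_2-D(Y)\rangle}{m}\xrightarrow{p}0. \tag{1}$$

**The mixture path.** Two facts describe the position of StableVM. Both follow from classical mechanisms (Sec. 5).

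**Proposition 2.1.** *StableVM is the only unbiased objective that is calibrated at every finitely supported law.*

**Proposition 2.2.** *If (1) holds and $r(X,Y)/n\xrightarrow{p}\infty$, then StableVM has $V/m\to1$.*

Proofs are in Appendix B.1 and B.2. An improvement must therefore tune its path to the data, while remaining unbiased if the tuning is wrong. Two questions follow. How much can such an objective gain, and what can none of them achieve?

## 3 Variance-Optimal Composite Paths

### 3.1 Product Paths

**Path and target.** Fix $k\le n$ and a positive *tuning density* $g$. For each $k$-subset $S$ of the bank, put
$$\kappa_S(y)=g(y)^{1-k}\prod_{i\in S}\varphi_{x_i}(y),\qquad \bar x_S=\frac1k\sum_{i\in S}x_i .$$
The *$k$-product objective* is
$$\kappa=\binom nk^{-1}\sum_S\kappa_S,\qquad T=\frac{\sum_S\kappa_S\,\bar x_S}{\sum_S\kappa_S}. \tag{2}$$
For $k=1$ it is StableVM. In the *sampled version*, one draws $S$ with probability proportional to $\int\kappa_S$, draws $y$ with density proportional to $\kappa_S$, and regresses on $\bar x_S$ with weight $W$.

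**Unbiasedness and variance.**

**Theorem 3.1.** *For every $q$, $g$ and $y$,*
$$\mathbb E\kappa=p^kg^{1-k},\qquad \mathbb E[\kappa T]=D(y)\,\mathbb E\kappa,\qquad \mathbb E\big[\kappa\,|T-D(y)|^2\big]\le\frac{m(y)}k\,\mathbb E\kappa .$$
*Thus (2) is unbiased for every $g$. For $g=p$ it is calibrated at $q$ and $V\le m/k$, with equality for the sampled version.*

**Number of references.** The bank size matters only for controlling the weight.

**Theorem 3.2.** *Take $g=p$. For every $q$ and $\delta>0$,*
$$\mathbb E|W-1|\le2\sum_{j=1}^k\binom kj\Pr(\Lambda_j>\delta n^j)+\sqrt{(k+1)^k\delta}. \tag{3}$$
*For fixed $k$, the $k$-product objective is therefore admissible whenever*
$$\Lambda_j/n^j\xrightarrow{p}0\quad\text{for }1\le j\le k. \tag{4}$$
*Condition (4) holds if $r(X,Y)=O_p(N)$ for some $N\ge1$ and $n/N^{1-1/k}\to\infty$.*

Proofs are in Appendix B.3. The last statement needs no structure in $q$. When the likelihood ratio has size $N$, a bank much larger than $\sqrt N$ halves the variance. Under (1), StableVM gains nothing until $n$ is of order $N$.

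Moderate tuning errors are harmless, because $T$ does not depend on $g$. If $1/C\le p/g\le C$, the input density and the weights change by a factor of at most $C^{k-1}$.

### 3.2 A Lower Bound for Every Unbiased Objective

A general objective may use negative coefficients, nonlinear functions of the bank, and complete knowledge of $q$. The next theorem covers all of these.

**Theorem 3.3.** *Fix $k\ge1$. Suppose (1) holds and $\Lambda_{k+1}/n^{k+1}\xrightarrow{p}\infty$. Then every admissible sequence satisfies*
$$\liminf\frac{\min(V,G)}m\ge\frac1k .$$

The proof, in Appendix B.4, adds one fresh posterior sample to the bank. Unbiasedness forces the target and this sample to have the same conditional mean given the input and the enlarged, unordered bank. If the original bank contains no $k+1$ points resembling replicas, the added sample can be located within a list of at most $k+1$ nearly orthogonal candidates. The target must then correlate strongly with a sum of at most $k$ of them.

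### 3.3 The Staircase

We say that the *optimal variance ratio is $v$* if some admissible sequence has $V/m\to v$ and every admissible sequence has $\liminf V/m\ge v$.

**Theorem 3.4.** *Let $q=\mu^{\otimes d}$, where $\mu$ is a law on $\mathbb R$ with finite positive variance.*

*(a) Fix $\gamma>0$. For a single coordinate, let $\iota=I(X;Y)$ and*
$$R_k=\frac1k\,\mathrm{KL}\big(\mathrm{Law}(X_1,\dots,X_k)\,\big\|\,\mu^k\big).$$
*Then $0=R_1<R_2<\cdots$, $R_k\le(1-1/k)\iota$, and $R_k\to\iota$. If $(\log n)/d\to R\in(R_k,R_{k+1})$, the optimal variance ratio is $1/k$.*

*(b) Let $\mu$ be bounded, with mean $0$ and variance $1$. Suppose $\gamma\to0$, $d\gamma^2\to\infty$, and*
$$\frac{4\log n}{d\gamma^2}\to\rho\in(0,\infty)\setminus\mathbb N .$$
*Then the optimal variance ratio is $1/\lceil\rho\rceil$.*

*In both cases a product path attains the optimum, while StableVM has $V/m\to1$.*

The proof is in Appendix B.5. Between consecutive thresholds in (a), multiplying the bank size by an exponential factor gives no improvement at all.

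For standard Gaussian data, replicas have correlation $a=\gamma/(1+\gamma)$. Hence
$$R_k=-\frac{(k-1)\log(1-a)+\log(1+(k-1)a)}{2k},\qquad \iota=-\tfrac12\log(1-a).$$
On the linear interpolant at $t=0.7$, the split point Yang et al. use for training, this gives $R_2\approx0.0061$, $R_3\approx0.0112$ and $\iota\approx0.0843$. Halving the variance thus takes roughly the fourteenth root of the bank size StableVM needs.

## 4 Explicit Evaluation

We now check whether the gain survives at finite size, with squared weights, and without knowledge of $p$. All numbers below come from exact formulas or proved bounds.

**Setup.** Take $k=2$, $g=\mathcal N(0,(1+\gamma)I_d)$, and the sampled version of (2). With $a=\gamma/(1+\gamma)$, completing the square gives
$$\frac{\varphi_x(y)\varphi_{x'}(y)}{g(y)}=M(x,x')\;\mathcal N\!\Big(y;\ \frac{\sqrt\gamma\,(x+x')}{1+a},\ \frac{I_d}{1+a}\Big),$$
where $M$ is the Mehler kernel
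$$M(x,x')=(1-a^2)^{-d/2}\exp\frac{2a\langle x,x'\rangle-a^2(|x|^2+|x'|^2)}{2(1-a^2)}. \tag{5}$$
Selecting a pair therefore requires only the Gram matrix of the bank (Appendix A).

**Gaussian data.**

**Proposition 4.1.** *For $q=\mathcal N(0,I_d)$, this pair path has $V=m/2$ and*
$$\operatorname{Var}W=\frac{(1-a^2)^{-d}-1}{\binom n2},\qquad \frac Gm=\frac12\Bigg(1+\frac{\frac{1+2a}{1+a}(1-a^2)^{-d}-1}{\binom n2}\Bigg).$$
*StableVM satisfies $1-V/m\le\frac{n-1}2(1+\gamma)(1+\gamma/2)^{-d/2-1}$.*

We evaluate these at the latent dimension $d=4096$, bank capacity $n=256$ and sampling split point $t=0.85$ used by Yang et al.

| Objective | $G/m$ | Standard deviation of $W$ |
|---|---|---|
| CFM | $1$ | $0$ |
| StableVM | $>1-3\times10^{-12}$ | $0$ |
| Pair path | $<0.501$ | $<0.036$ |

By the same bound, StableVM needs more than $10^{13}$ references to halve the variance here.

**Tuning from two moments.** At high noise, the same Gaussian tuning works for non-Gaussian data.

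**Proposition 4.2.** *Let $q=\mu^{\otimes d}$ with $\mu$ bounded, of mean $0$ and variance $1$. Suppose $d\gamma^3\to0$ and $e^{d\gamma^2}=o(n^2)$. Then the pair path (5) satisfies*
$$\mathbb E(W-1)^2\to0,\qquad\int|\mathbb E\kappa-p|\,dy\to0,\qquad \mathcal L_q(D)/m\to\tfrac12 .$$

Both propositions are proved in Appendix B.6.

## 5 Related Works

**Multi-sample targets.** Averaging over a reference batch goes back to the stable target field of Xu et al. (2023). Niedoba et al. (2024) select references by nearest-neighbor search, and Bertrand et al. (2025) study a flow matching version. Yang et al. (2026) formulate the composite path, prove unbiasedness, and obtain a $1/n$ variance rate for a fixed data distribution. In all these methods the input is a noised copy of one sample. Our results optimize over the law of the input as well as the target. Control variates that use additional network evaluations or derivatives (Jeha et al., 2024) lie outside our class.

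**Weight collapse and covering.** Proposition 2.2 is an instance of the sample-size threshold for importance sampling (Chatterjee and Diaconis, 2018) and of the collapse transition of Biroli et al. (2024). Finding a dependent tuple among independent samples is the idea of mutual covering (El Gamal and van der Meulen, 1981), which Liu et al. (2019) apply to simulating joint distributions. Our proof of (3) is a standard second-moment argument of that kind. What we add is that the selection can be made exactly unbiased for all data distributions, and that no admissible target improves on it.

**Unbiased estimation.** Proposition 2.1 and Lemma B.1 use the polarization argument of Halmos (1946). Minimizing variance at one distribution, subject to unbiasedness at all, is the viewpoint of Barankin (1949).

## 6 Conclusion

The mixture path is forced only if the input law must be exact for every dataset at once. Preserving the minimizer allows more, and product paths use this freedom optimally. In high dimension, the best variance is the CFM variance divided by the number of posterior replicas that the bank can imitate.

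The results have limits. Attaining the staircase in general uses $g=p$ and a sum over $k$-subsets, so it is a statement about references rather than running time. The thresholds are sharp for $V$ under uniformly integrable weights. Keeping $\mathbb EW^2$ bounded can cost more: for the Gaussian pair path it doubles the exponent $R_2$, which still leaves it below $\iota$. We have not trained networks with these objectives.

## Appendix A: Algorithm

One training step of the Gaussian-tuned pair path at time $t$ is as follows.

1. Compute $M_{ij}=M(x_i,x_j)$ from (5) for $i<j$, and let $W$ be their average.
2. Draw a pair $\{i,j\}$ with probability proportional to $M_{ij}$.
3. Draw $Z\sim\mathcal N(0,I_d)$ and set $x_t=\frac{\alpha_t}{1+a}(x_i+x_j)+\frac{\sigma_t}{\sqrt{1+a}}Z$.
4. Take a gradient step on $W\,\big|v_\theta(x_t,t)-v_t\big(x_t\mid\tfrac{x_i+x_j}2\big)\big|^2$.

## Appendix B: Proofs

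### B.1 The Exchange Identity and Proposition 2.1

We use polarization. Suppose $H$ is a symmetric function of $\ell$ points and $\mathbb E_{\nu^\ell}H=0$ for all finitely supported $\nu$. Taking $\nu\propto\sum_{i\le\ell}w_i\delta_{x_i}$ gives a homogeneous polynomial in $w$ that vanishes on the positive orthant. Its coefficient of $w_1\cdots w_\ell$ is $\ell!\,H(x_1,\dots,x_\ell)$, so $H=0$.

**Lemma B.1.** *An objective is unbiased if and only if, for all $y,x_0,\dots,x_n$,*
$$\sum_{i=0}^n\varphi_{x_i}(y)\,\kappa(y;x_{-i})\,\big(T(y;x_{-i})-x_i\big)=0, \tag{6}$$
*where $x_{-i}$ is the bank obtained by omitting $x_i$.*

*Proof.* Multiply the definition of unbiasedness by $\mathbb E_\nu\varphi_X(y)>0$. It becomes
$$\mathbb E_{\nu^{n+1}}\big[\varphi_{x_0}(y)\,\kappa(y;x_{-0})\,(T(y;x_{-0})-x_0)\big]=0 .$$
By exchangeability, this says that the symmetric function in (6) has mean zero under every $\nu^{n+1}$. Apply polarization. ∎

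*Proof of Proposition 2.1.* For each $y$, the symmetric functions $\kappa-\frac1n\sum_i\varphi_{x_i}(y)$ and $\kappa T-\frac1n\sum_i\varphi_{x_i}(y)x_i$ have mean zero under every $\nu^n$. Both vanish by polarization. ∎

### B.2 Proof of Proposition 2.2

Since $T$ is symmetric, we may generate $Y$ from $x_1$. The other references are then independent of $Y$. With $r_i=r(x_i,Y)$ and $D=D(Y)$,
$$T-D=\frac{\sum_ir_i(x_i-D)}{\sum_ir_i}.$$
For $i\ge2$ we have $\mathbb Er_i=1$ and $\mathbb E[r_i|x_i-D|]\le\sqrt m$. These terms contribute $O_p(n)$ to the denominator and $O_p(n\sqrt m)$ to the numerator.

Since $r_1/n\xrightarrow{p}\infty$, we get $T-D=x_1-D+o_p(\sqrt m)$. Condition (1) and Fatou's lemma give $\liminf V/m\ge1$. Theorem 3.1 with $k=1$ gives $V\le m$. ∎

### B.3 Proofs for Product Paths (Theorems 3.1 and 3.2)

*Proof of Theorem 3.1.* Since $\varphi_x(y)\,q(dx)=p(y)\,\pi_y(dx)$,
$$\kappa_S(y)\,q^n(dB)=p(y)^kg(y)^{1-k}\prod_{i\in S}\pi_y(dx_i)\prod_{i\notin S}q(dx_i).$$
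After normalization, $\bar x_S$ is the average of $k$ independent posterior samples. It has mean $D(y)$ and total variance $m(y)/k$. Averaging over $S$ proves the two identities and the equality for the sampled version. The inequality follows from convexity:
$$\kappa\,|T-D|^2\le\binom nk^{-1}\sum_S\kappa_S\,|\bar x_S-D|^2 .\qquad∎$$

*Proof of Theorem 3.2.* For $g=p$ we have $W=\binom nk^{-1}\sum_SL_k(x_S)$. Integrating one argument of $L_j$ against $q$ gives $L_{j-1}$. Define
$$\tilde L_S=L_k(x_S)\,\mathbf 1\big\{L_{|U|}(x_U)\le\delta n^{|U|}\text{ for all nonempty }U\subseteq S\big\},$$
and let $\tilde W\le W$ be the average of the $\tilde L_S$. Since $L_k$ is the density of the replicas, a union bound gives
$$\mathbb E(W-\tilde W)=1-\mathbb E\tilde W\le\eta:=\sum_{j=1}^k\binom kj\Pr(\Lambda_j>\delta n^j).$$

Terms with disjoint $S,S'$ are independent. If $|S\cap S'|=j\ge1$, keep only the constraint on $S\cap S'$ and integrate out the other points. This gives
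$$\mathbb E[\tilde L_S\tilde L_{S'}]\le\mathbb E_{q^j}\big[L_j^2\,\mathbf 1\{L_j\le\delta n^j\}\big]\le\delta n^j .$$
For fixed $S$, the fraction of sets $S'$ with overlap $j$ is at most $\binom kj(k/n)^j$. Thus $\operatorname{Var}\tilde W\le(k+1)^k\delta$. The bound $\mathbb E|W-1|\le2\eta+\sqrt{\operatorname{Var}\tilde W}$ now proves (3). Under (4), let $d\to\infty$ and then $\delta\to0$ to obtain $\mathbb E|W-1|\to0$.

For the last claim, note that
$$\mathbb E\,\frac{\Lambda_j}{\prod_{i=2}^jr(X_i,Y)}=\iint L_j(x)\,\varphi_{x_1}(y)\,dy\,q^j(dx)=1 .$$
Each $(X_i,Y)$ has the law of $(X,Y)$, so Markov's inequality gives $\Lambda_j=O_p(N^{j-1})$. Finally, $N^{j-1}/n^j\le(N^{1-1/k}/n)^j\to0$ for $j\le k$. ∎

### B.4 Proof of the Lower Bound (Theorem 3.3)

Put $K=k+1$. We may assume $\min(V,G)<\infty$, so that $\mathbb E_Q|T-D|<\infty$ by Cauchy–Schwarz.

**Step 1: good tuples.** Call $(z_1,\dots,z_K)$ *typical for $y$* if $L_K(z)>n^K/\varepsilon$ and
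$$\big|\langle z_i-D(y),z_j-D(y)\rangle-m\,\mathbf 1_{i=j}\big|\le\varepsilon m\quad\text{for all }i,j. \tag{7}$$
By the hypotheses, there is a sequence $\varepsilon\to0$ such that the replicas are typical for $Y$ with probability at least $1-\varepsilon$. Take $d$ large enough that $\varepsilon<1$, and put $\theta=\varepsilon^{1/(K+2)}$.

For a tuple $z$ of length $0\le j\le K$, let $\beta_j(y;z)$ be the probability that appending $K-j$ independent draws from $\pi_y$ produces a tuple that is not typical. This function is symmetric in $z$, and for $j<K$,
$$\int\beta_{j+1}(y;z,x)\,\pi_y(dx)=\beta_j(y;z).$$
Call $z$ *good* if $\beta_j(y;z)\le\theta^{K+1-j}$. Call $y$ *regular* if the empty tuple is good and $m(y)\le m/\sqrt\theta$. Three properties follow.

- **(i)** $Y\sim p$ is regular with probability at least $1-\theta-\sqrt\theta$, by Markov's inequality.
- **(ii)** Appending a draw from $\pi_y$ to a good tuple of length less than $K$ gives a good tuple with probability at least $1-\theta$, again by Markov's inequality.
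- **(iii)** A good tuple has $\beta_j<1$, so it has a typical completion and satisfies (7). A good tuple of length $K$ is typical.

**Step 2: the bank rarely contains a good $K$-tuple.** Let $\mathcal A$ be the set of banks in which some $K$-subset has $L_K>n^K/\varepsilon$. Since $\mathbb E_{q^K}L_K=1$, Markov's inequality and a union bound give $q^n(\mathcal A)\le\varepsilon$. Uniform integrability then gives
$$Q(\mathcal A)=\mathbb E[W\mathbf 1_{\mathcal A}]\to0 .$$
By (iii), a bank outside $\mathcal A$ has no good $K$-subset for any $y$.

**Step 3: a symmetric test function.** Draw $(Y,B)\sim Q$, and then draw $x_0\sim\pi_Y$ independently of $B$ given $Y$. Calibration gives $Y\sim p$. Write $D=D(Y)$.

If $Y$ is regular, let $\mathcal S$ be the family of good subsets of $\{0,\dots,n\}$ of largest size, and put
$$F=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\ \sum_{i\in S}(x_i-D).$$
Otherwise put $F=0$. The function $F$ is symmetric in $x_0,\dots,x_n$. By (7), it always satisfies $|F|^2\le K(1+K\varepsilon)m$.

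The triple $(Y,x_0,B)$ has density $\varphi_{x_0}(y)\kappa(y;B)/p(y)$ with respect to $dy\,q^{n+1}$. Take the inner product of (6) with $F/p(y)$ and integrate. All $n+1$ terms have the same integral, so $\mathbb E\langle T-x_0,F\rangle=0$. That is,
$$\mathbb E\langle T-D,F\rangle=\mathbb E\langle x_0-D,F\rangle. \tag{8}$$

**Step 4: the test function finds the added sample.** Suppose $Y$ is regular and $B\notin\mathcal A$. Let $S_0$ be the lexicographically first good subset of $\{1,\dots,n\}$ of largest size. It exists because the empty set is good, and $|S_0|\le k$ by Step 2.

By (ii), $S_0\cup\{0\}$ is good with conditional probability at least $1-\theta$. When it is, every member of $\mathcal S$ is larger than $S_0$, and hence contains the index $0$. Then (7) gives
$$\langle x_0-D,F\rangle\ge(1-K\varepsilon)m,\qquad|F-(x_0-D)|^2\le k(1+k\varepsilon)m. \tag{9}$$

By (i) and Step 2, (9) holds with probability $1-o(1)$. By Cauchy–Schwarz and the bound on $|F|$, the complementary event contributes $o(m)$ to the right side of (8). Therefore
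$$\mathbb E\langle T-D,F\rangle\ge(1-o(1))\,m. \tag{10}$$

**Step 5: averaging out the added sample.** Let $\bar F=\mathbb E[F\mid Y,B]$. Since $x_0-D$ has conditional mean zero, $\bar F=\mathbb E[F-(x_0-D)\mid Y,B]$. For regular $Y$ and $B\notin\mathcal A$, split according to whether $S_0\cup\{0\}$ is good:
$$|\bar F|\le\sqrt{k(1+k\varepsilon)m}+\theta\sqrt{K(1+K\varepsilon)m}+\sqrt{\theta\,m(Y)}\le(1+o(1))\sqrt{km}.$$
The bound is uniform, since $\theta\,m(Y)\le\sqrt\theta\,m$. It also holds for irregular $Y$, where $\bar F=0$.

As $T-D$ is a function of $(Y,B)$, we may replace $F$ by $\bar F$ in (10). This yields
$$(1-o(1))\,m\le(1+o(1))\sqrt{km}\;\mathbb E_Q|T-D|+O(\sqrt m)\;\mathbb E_Q\big[|T-D|\mathbf 1_{\mathcal A}\big].$$
By Cauchy–Schwarz under $Q$, the two expectations are at most $\sqrt V$ and $\sqrt{V\,Q(\mathcal A)}$. Since $\mathbb E_Q[1/W]\le1$ and $\mathbb E_Q[\mathbf 1_{\mathcal A}/W]\le\varepsilon$, they are also at most $\sqrt G$ and $\sqrt{G\varepsilon}$. Hence
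$$(1-o(1))\,m\le\big(\sqrt k+o(1)\big)\sqrt{m\,\min(V,G)},$$
which proves the theorem. ∎

### B.5 Proof of the Staircase (Theorem 3.4)

**(a)** Work first with one coordinate. Let $J_j=I(X_{j+1};X_1,\dots,X_j)$, with $J_0=0$. The chain rule gives
$$R_k=\frac{J_0+\dots+J_{k-1}}k .$$
Exchangeability and data processing give $J_j\le J_{j+1}\le\iota<\infty$.

The function $D$ is strictly increasing, since $D'(y)=\sqrt\gamma\,m(y)>0$. Thus $\operatorname{Cov}(X_1,X_2)=\operatorname{Var}D(Y)>0$, and so $J_1>0$. It follows that $R_k$ is strictly increasing and $R_k\le(1-1/k)\iota$. The average of $j$ replicas converges to $D(Y)$, so lower semicontinuity of mutual information gives $\lim J_j\ge I(X;D(Y))=\iota$. Hence $R_k\to\iota$.

In dimension $d$, the coordinates of $(Y,X_1,X_2,\dots)$ are i.i.d. The law of large numbers gives (1), together with
$$\frac{\log\Lambda_j}d\xrightarrow{p}jR_j,\qquad\frac{\log r(X,Y)}d\xrightarrow{p}\iota .$$
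If $R_k<R<R_{k+1}$, then (4) holds, $\Lambda_{k+1}/n^{k+1}\xrightarrow{p}\infty$, and $r(X,Y)/n\xrightarrow{p}\infty$. Theorems 3.1–3.3 and Proposition 2.2 give the claims.

**(b)** For one coordinate and $x$ in the support of $\mu$, Taylor expansion in $\sqrt\gamma$ gives
$$r(x,y)=1+\sqrt\gamma\,xy+O(\gamma e^{C|y|}),$$
with constants depending only on $\mu$. We have $\int p\,(r(x,\cdot)-1)\,dy=0$ and $\mathbb EY^2=1+\gamma$, and $Y$ has uniformly sub-Gaussian tails. Expanding the product that defines $L_j$ therefore gives, uniformly on the support,
$$L_j=1+\gamma\sum_{i<i'}x_ix_{i'}+O(\gamma^{3/2}).$$
Under the replica law, $\log L_j$ has variance $O(\gamma^2)$ and mean
$$\mathbb E_{\mu^j}[L_j\log L_j-L_j+1]=\tfrac14j(j-1)\gamma^2+o(\gamma^2).$$
Summing over coordinates and applying Chebyshev's inequality, we obtain
$$\frac{\log(\Lambda_j/n^j)}{d\gamma^2}\xrightarrow{p}\frac{j(j-1-\rho)}4 .$$
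The limit is negative for $1\le j\le\lceil\rho\rceil$ and positive for $j=\lceil\rho\rceil+1$. Also $m/d\to1$, so boundedness and Chebyshev's inequality give (1). Theorems 3.1–3.3 now give the optimal ratio.

Finally, the one-coordinate variable $\log r(X,Y)$ has mean $\iota=\gamma/2+o(\gamma)$ (Guo et al., 2005). Its variance is $O(\gamma)$, because $|\log r|\le C\sqrt\gamma(1+|y|)$. Thus, in dimension $d$,
$$\log r(X,Y)=(1+o_p(1))\,d\gamma/2$$
whenever $\gamma\to0$ and $d\gamma\to\infty$. Proposition 2.2 then applies whenever $\liminf d\gamma/\log n>2$, and in particular under the present hypotheses. ∎

### B.6 Proofs for the Pair Path (Propositions 4.1 and 4.2)

*Proof of Proposition 4.1.* Here $g=p$ and $M=L_2$, so $V=m/2$ by Theorem 3.1. Integrating either argument of $M$ gives $1$, so terms of $W$ from distinct pairs are uncorrelated. A Gaussian integral gives $\mathbb EM^2=(1-a^2)^{-d}$, which proves the formula for $\operatorname{Var}W$.

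Under $Q$, the selected pair consists of two replicas and the remaining references are independent draws from $q$. Given $Y$ and the pair, $W$ therefore has mean $1+(M-1)/\binom n2$. It remains to compute $\mathbb E[M|T-D|^2]$ under the replica law.

In each coordinate, $D\sim\mathcal N(0,a)$ and $T-D\sim\mathcal N(0,(1-a)/2)$ are independent, and both are independent of $X_1-X_2$. Hence
$$\mathbb E[(T-D)^2\mid X_1,X_2]=\Big(\frac{1-a}{1+a}\Big)^2T^2+\frac{a(1-a)}{1+a}.$$
Multiplying the replica law by $M$ gives total mass $(1-a^2)^{-d}$. After normalization, each coordinate of $T$ is a centered Gaussian of variance $\frac{1+a}{2(1-a)}$. Since $m=d(1-a)$,
$$\mathbb E[M|T-D|^2]=(1-a^2)^{-d}\,\frac m2\cdot\frac{1+2a}{1+a}.$$
This proves the formula for $G$.

For StableVM, $T$ is the conditional mean of the generating reference given $(Y,B)$. The law of total variance gives
$$m-V=\frac1n\sum_{i<j}\mathbb E\Big[|x_i-x_j|^2\int\frac{\varphi_{x_i}\varphi_{x_j}}{\sum_l\varphi_{x_l}}\,dy\Big].$$
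The integrand is at most $\frac12\sqrt{\varphi_{x_i}\varphi_{x_j}}$, whose integral is $\frac12e^{-\gamma|x_i-x_j|^2/8}$. Since $|x_i-x_j|^2\sim2\chi^2_d$, we obtain
$$m-V\le\frac{n-1}2\,d\,(1+\gamma/2)^{-d/2-1}.$$
Divide by $m=d/(1+\gamma)$. ∎

*Proof of Proposition 4.2.* In one coordinate, uniformly on the support of $\mu$,
$$M(x,x')=1+axx'+\tfrac12a^2(x^2-1)(x'^2-1)+O(a^3).$$
Its mean over $x'$ is $1+O(\gamma^3)$, and its second moment is $1+\gamma^2+O(\gamma^3)$. In dimension $d$, it follows that $\mathbb E[M\mid x]\to1$ uniformly and $\mathbb EM^2=e^{d\gamma^2+o(1)}=o(n^2)$. Expanding $W^2$ according to the overlap of the two pairs gives $\mathbb EW\to1$ and $\mathbb EW^2\to1$.

Next, $\mathbb E\kappa=p^2/g$ and $\int p^2/g=\mathbb EM\to1$. By Cauchy–Schwarz,
$$\int\Big|\frac{p^2}g-p\Big|\le\Big(\int\frac{p^2}g\Big)^{1/2}\Big(\int\frac{p^2}g-1\Big)^{1/2}\to0 .$$

Finally, given $y$, the weighted pair consists of independent draws from $\pi_y$. Hence
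$$\mathcal L_q(D)=\tfrac14\,\mathbb E_{q^2}\big[M|x-x'|^2\big]=\tfrac14\,d\,(2+O(\gamma))\,(1+O(\gamma^3))^{d-1}=\big(\tfrac12+o(1)\big)d .$$
Since $m/d\to1$, the proof is complete. ∎
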